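# Multiproposal MCMC Without Reversibility: Speed Limits and Optimal Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiproposal Markov chain Monte Carlo methods draw $K$ candidates per iteration and keep at most one. For reversible chains with random-walk candidates on log-concave targets, the gain is known to be at most polylogarithmic in $K$. We determine what is possible when reversibility is dropped and the selection rule has arbitrary memory. Consider targets of dimension $d$ and condition number $\kappa$, with $K$ and $\kappa$ subexponential in $d$. If candidate directions are uniform given the past, the optimal spectral gap has order $\log(2K)/(\sqrt\kappa\,d)$. If directions may persist between iterations, it has order $\sqrt{\log(2K)/(\kappa d)}$. Upper and lower bounds match up to universal constants. In particular, changing only the acceptance rule of random-walk Metropolis improves its gap by a factor $\sqrt\kappa$, and no rule turns $K$ candidates into more than a further factor $\log(2K)$.

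## 1 Introduction

Multiproposal methods are a standard way of using parallel hardware within one Markov chain. Each iteration generates several candidate states, and a selection rule keeps one of them or rejects them all (Liu et al., 2000; Tjelmeland, 2004; Calderhead, 2014; Gagnon et al., 2023).

Pozza and Zanella (2024) proved a strong limitation. On a log-concave target with condition number $\kappa$, a reversible chain with $K$ Gaussian random-walk candidates has spectral gap $O(\kappa\log^2(Kd)/d)$, whatever its selection rule. Random-walk Metropolis already has gap $\Omega(1/(\kappa d))$ (Andrieu et al., 2024).

Their argument uses Peskun ordering and Dirichlet forms, so it does not limit non-reversible chains. Such chains can be quadratically faster than reversible ones (Chen et al., 1999; Diaconis et al., 2000), and a rule with memory could use its $K$ choices to push consistently in one direction. This leaves two questions: (i) does the logarithmic barrier survive without reversibility, and (ii) what is the best attainable rate? We answer both.

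| Class of samplers | Best gap on the worst target |
|---|---|
| Reversible, Gaussian candidates (earlier work) | $1/(\kappa d)$, up to logarithms |
| Any rule, fresh directions (Corollary 1) | $\Theta\big(\log(2K)/(\sqrt\kappa\,d)\big)$ |
| Any rule, persistent directions (Theorem 3) | $\Theta\big(\sqrt{\log(2K)/(\kappa d)}\big)$ |

Like Pozza and Zanella, we count iterations and leave the selection rule unrestricted. Our optimal rules use exact solutions of differential equations and exact integrals. They establish that the limits are sharp, and we make no claim about their arithmetic cost.

The paper proceeds as follows.

- Section 2 defines the two classes of samplers and the gap of a non-reversible chain.
- Section 3 introduces the *steered sampler*, which follows a measure-preserving flow by selecting among Gaussian candidates. We prove that it is exactly invariant (Proposition 1) and give a criterion for its gap (Proposition 2).
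- Section 4 determines the optimal rates, first for fresh directions (Theorems 1 and 2) and then for persistent ones (Theorem 3).
- Section 5 discusses earlier work and the origins of our tools.

## 2 Background

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U$ smooth and convex. Write $\Sigma$ for its covariance and $\mathcal I=\mathbb E_\pi|\nabla U|^2$. Let $\mathcal P(d,\kappa)$ be the set of targets with $mI\preceq\nabla^2U\preceq LI$ for some $m,L>0$ with $L/m=\kappa$. Throughout,
$$q=\lceil\log(2K)\rceil ,$$
and $c$ denotes a positive universal constant. Norms of functions are $L^2$ norms under the stationary law. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

A **$K$-candidate sampler** is a Markov kernel $P$ on states $u=(x,p)$, together with an invariant law $\mu$ whose $x$-marginal is $\pi$. The memory $p$ lies in any standard Borel space. At each iteration the sampler generates candidates
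$$Y_i=x+t_i\omega_i,\qquad t_i\in\mathbb R,\quad|\omega_i|=1,\quad i=1,\dots,K,$$
and its next position belongs to $\{x,Y_1,\dots,Y_K\}$. The selection, the memory update, the lengths $t_i$ and the dependence between candidates are arbitrary. We constrain only the law of each direction, in one of two ways.

**(A1) Fresh directions.** Given $(x,p)$, each $\omega_i$ is uniform on the sphere.

**(A2) Persistent directions.** When $(x,p)\sim\mu$, each $\omega_i$ is uniform on the sphere given $x$ alone.

Assumption (A1) covers the Gaussian random-walk schemes of Pozza and Zanella, state-dependent step sizes, and hit-and-run along $K$ random lines. The weaker (A2) also covers lifted chains that store a uniformly distributed direction and reuse it.

We measure speed by the singular-value gap (Chatterjee, 2023),
$$\operatorname{Gap}(P)=\inf\{\|(I-P)f\|:\ f\in L^2_0(\mu),\ \|f\|=1\},$$
where $L_0^2$ denotes mean-zero functions. For reversible $P$ this is the usual spectral gap. In general, the operator norms on $L_0^2(\mu)$ satisfy
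$$\|P^n\|\ge1-n\operatorname{Gap}(P),\qquad\Big\|\frac1n\sum_{j<n}P^j\Big\|\le\frac2{n\operatorname{Gap}(P)}.$$
Both follow from $I-P^n=(I-P)\sum_{j<n}P^j$. Thus order $1/\operatorname{Gap}(P)$ iterations are necessary for relaxation. They are also sufficient: a run of uniformly random length below $\lceil4/\operatorname{Gap}(P)\rceil$ divides the $\chi^2$-divergence to $\mu$ by at least four.

Define
$$\Gamma_{\rm fresh}=\inf_{\pi\in\mathcal P(d,\kappa)}\ \sup_{P\text{ satisfying (A1)}}\operatorname{Gap}(P),$$
and define $\Gamma_{\rm pers}$ in the same way with (A2).

**Remark 1 (The reversible benchmark).** Consider a $\pi$-reversible sampler whose candidates have marginals $\mathcal N(x,\sigma^2I)$. Corollary 2 of Pozza and Zanella (2024) gives
$$\operatorname{Gap}(P)\le\min\Big\{2K\operatorname*{ess\,inf}_x\alpha(x),\ \frac{2\sigma^2\log(2K)}{\|\Sigma\|}\Big\},$$
where $\alpha$ is the acceptance probability of random-walk Metropolis. Take a centred Gaussian whose precision matrix has smallest eigenvalue $m$ and at least $d/2$ eigenvalues equal to $L$. Then $\alpha$ is continuous and $\alpha(0)\le(1+L\sigma^2)^{-d/4}$. If $\log(2K\kappa d)\le d$, either the first term is at most $1/(\kappa d)$, or $L\sigma^2\le e^4\log(2K\kappa d)/d$. Hence
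$$\operatorname{Gap}(P)=O\Big(\frac{\log(2K)\log(2K\kappa d)}{\kappa d}\Big).\tag{1}$$

## 3 The steered sampler

Selecting among $K$ Gaussian candidates of scale $\sigma$ can shift their mean by about $\sigma\sqrt{\log K}$. We use this shift to follow a flow. Throughout this section $0\preceq\nabla^2U\preceq B$, and
$$M=\lceil(2K)^{1/6}\rceil,\qquad\ell=\log M,\qquad\sigma^2=\frac{\ell}{\operatorname{tr}B}.\tag{2}$$
Then $M\ge2$, $M^6\le128K$ and $\ell\ge\frac16\log(2K)$. Let $n_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$.

### 3.1 A reversible base kernel

Let $S$ be the following kernel of Tjelmeland (2004). From $x$, draw $Z\sim\mathcal N(x,\frac{\sigma^2}2I)$ and then $M$ independent points from $\mathcal N(Z,\frac{\sigma^2}2I)$. Choose among these points and $x$ with probabilities proportional to $\pi$. We use $S$ only to define our selection rule.

**Lemma 1.** *The kernel $S$ is $\pi$-reversible. Off the diagonal it has a density $s$ satisfying*
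$$s(x,y)\le M\,n_\sigma(y-x),\qquad\int s(x,y)\,dy\ge\frac18\quad\text{for every }x.$$
*Moreover, for smooth compactly supported $g$,*
$$\iint\pi(dx)\,s(x,y)\,(g(y)-g(x))^2\,dy\le\sigma^2\,\mathbb E_\pi|\nabla g|^2.$$

Appendix A.1 contains the proof.

### 3.2 Exact invariance without momentum flips

The memory is now a momentum $p\in\mathbb R^d$ with law $\nu$, and $\mu=\pi\otimes\nu$. We need a flow that stays close to the centre of the candidates.

**(A3)** The flow $\Phi_t(u)=(x_t(u),p_t(u))$ of a smooth vector field exists for all $t\in\mathbb R$ and preserves $\mu$. There are $\delta>0$ and continuous centres $c_\tau(u)$ such that $|x_\tau(u)-c_\tau(u)|\le\sigma\sqrt\ell$ for all $u$ and all $\tau\in[0,\delta]$.

For $u=(x,p)$, put $w=x-c_\tau(\Phi_{-\tau}u)$ and define a probability density in $y$ by
$$r_\tau(u,y)\ \propto\ s(x,y)\,\mathbf 1\{(y-x)\cdot w\le4\sigma^2\ell\}.$$

Suppose $0\le a\le\frac K2n_\sigma(\cdot-z)$ and $\int a\le\frac12$. To *select with density $a$ around $z$* means to draw $K$ independent candidates from $\mathcal N(z,\sigma^2I)$ and move to one of them with sub-probability density $a$, staying put otherwise. Appendix A.2 does this by rejection sampling.

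Fix $\lambda\in(0,1]$ and $\eta=2^{-12}$. From $u=(x,p)$, the **steered sampler** draws $\tau$ uniformly from $[0,\delta]$ and performs one of three equally likely moves.

1. **Transport.** Select with density $\eta\,r_\tau(\Phi_\tau u,\cdot)$ around $c_\tau(u)$. If a candidate is accepted, set the momentum to $p_\tau(u)$.
2. **Repair.** Select with density $\eta\,[17s(x,\cdot)-r_\tau(u,\cdot)]$ around $x$. Keep the momentum.
3. **Refresh.** With probability $\eta\lambda$, redraw $p$ from $\nu$. Keep the position.

Let $S$ act on the position with the momentum fixed, and write
$$T_tf=f\circ\Phi_t,\qquad R_\tau f(u)=\int r_\tau(u,y)f(y,p)\,dy,\qquad\Pi f(x)=\int f(x,p)\,\nu(dp).$$

**Proposition 1 (Invariance).** *Under (A3), the steered sampler is well defined and preserves $\mu$. Its kernel is $P=I+\frac\eta3\mathcal G$, where*
$$\mathcal G=\mathbb E_\tau[(T_\tau-I)R_\tau]+17(S-I)+\lambda(\Pi-I).\tag{3}$$

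See Appendix A.2 for the proof. Truncation makes the transport move achievable with $K$ candidates, but $R_\tau$ need not preserve $\mu$. A Metropolis correction would reverse the momentum at each rejection, and frequent reversals make the motion diffusive. The repair move instead subtracts $R_\tau$ from a reversible kernel that dominates it. What remains is $(T_\tau-I)R_\tau$, which has zero $\mu$-mean for any choice of $R_\tau$.

### 3.3 A criterion for the gap

Write $\dot g=\frac{d}{dt}T_tg|_{t=0}$ and
$$\mathcal E(g)=\iint\mu(dx,dp)\,s(x,y)\,(g(y,p)-g(x,p))^2\,dy .$$

**Proposition 2 (Gap criterion).** *Assume (A3) and let $\beta\ge1$. Suppose that for every $h$ in a dense subset of the unit sphere of $L_0^2(\pi)$ there is a smooth $g$ with*
$$\Pi\dot g=h,\qquad\|\dot g\|\le\beta,\qquad\lambda\|g\|\le\beta\delta,\qquad\sqrt{\lambda\,\mathcal E(g)}\le\beta\delta.\tag{4}$$
*Then the steered sampler has $\operatorname{Gap}(P)\ge10^{-8}\lambda/\beta^2$.*

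This is proved in Appendix A.3. It remains to choose the flow and to show that no other sampler does better.

## 4 Optimal rates

### 4.1 The optimal gap with fresh directions

The limitation comes from an estimate on the best of $K$ random directions.

**Lemma 2.** *Let $A\succ0$ satisfy $\operatorname{tr}A\ge8q\|A\|$. Let $\omega_1,\dots,\omega_K$ be uniform on the sphere, with any dependence. For every unit vector $v$,*
$$\mathbb E\max_i\frac{(v\cdot\omega_i)^2}{\omega_i^\top A\omega_i}\le\frac{4eq}{\operatorname{tr}A}.$$
*Also, $\mathbb E(\omega_1^\top A\omega_1)^{-j}\le(2d/\operatorname{tr}A)^j$ for integers $1\le j\le\operatorname{tr}A/(4\|A\|)$.*

**Theorem 1 (Speed limit).** *Suppose that $\nabla^2U\succeq A\succ0$, $\mathcal I<\infty$ and $\operatorname{tr}A\ge8q\|A\|$. Every $K$-candidate sampler satisfying (A1) has*
$$\operatorname{Gap}(P)\le\frac{8e\,q\,\sqrt{\mathcal I}}{\operatorname{tr}A\,\sqrt{\operatorname{tr}\Sigma}}.$$

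Both are proved in Appendix B.1. By convexity, long steps raise the potential, and at stationarity the mean drift must cancel this increase. Lemma 2 says that the drift is only a small fraction of the step length. Together these facts bound both quantities.

To attain the limit we need a Hamiltonian flow with bounded Euclidean speed. The next lemma supplies one that also adapts to the shape of the target.

**Lemma 3.** *For every $D\succ0$ there is a smooth even function $k$ such that $\nu\propto e^{-k}$ has all moments and*
$$|\nabla k|^2\le2\operatorname{tr}D,\qquad0\preceq\nabla^2k\preceq D,\qquad\operatorname{Cov}(\nu)\preceq3D^{-1}.$$
*The function $k$ is radial when $D=I$. For every matrix $W$, the function $\rho_W(p)=\nabla k(p)\cdot Wp-\operatorname{tr}W$ satisfies*
$$\mathbb E_\nu\rho_W=0,\qquad\mathbb E_\nu\rho_W^2\le4\|D^{1/2}WD^{-1/2}\|_F^2 .$$

**Theorem 2 (Attainability).** *Suppose that $0\preceq\nabla^2U\preceq B$, and that for some $C\succ0$ and all smooth $f$,*
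$$\operatorname{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top C\nabla f].\tag{5}$$
*For every $K\ge1$ there is a $K$-candidate sampler whose candidates are i.i.d. $\mathcal N(x,\sigma^2I)$ given the state, with*
$$\operatorname{Gap}(P)\ge c\min\Big\{1,\ \frac{\log(2K)}{\sqrt{\operatorname{tr}B\,\operatorname{tr}C}}\Big\}.$$

The proofs are in Appendices B.2 and B.3. By the Brascamp–Lieb inequality, (5) holds with $C=A^{-1}$ whenever $\nabla^2U\succeq A\succ0$. The two theorems therefore give the minimax rate.

**Corollary 1.** *If $d\ge16q$, then for every $\kappa\ge1$,*
$$c\,\frac{q}{\sqrt\kappa\,d}\le\Gamma_{\rm fresh}\le54\,\frac q{\sqrt\kappa\,d}.$$

*Proof.* For the lower bound take $B=LI$ and $C=I/m$. For the upper bound, let $\pi_*$ be a centred Gaussian whose precision $A$ has $\lceil d/2\rceil$ eigenvalues $L$ and $\lfloor d/2\rfloor$ eigenvalues $m$. Then
$$\mathcal I=\operatorname{tr}A\ge Ld/2\ge8q\|A\|,\qquad\operatorname{tr}\Sigma\ge d/(3m).\tag{6}$$
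Theorem 1 applies, and $8e\sqrt6<54$. ∎

Thus selection alone can replace $\kappa$ by $\sqrt\kappa$, but it cannot improve the dependence on $d$. The bounds also match on individual targets.

**Example 1 (Gaussian targets).** Let $\pi=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma^{-1}\ge8q\|\Sigma^{-1}\|$. Taking $A=B=\Sigma^{-1}$ and $C=\Sigma$ shows that the best gap under (A1) is
$$\Theta\Big(\frac{\log(2K)}{\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}}\Big).$$

**Example 2 (One slow direction).** Take $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$ with $d>8q$. The best gap has order $\log(2K)/\sqrt{d(d+\kappa)}$, so ill-conditioning costs only a constant factor while $\kappa\le d$. For $K=1$ and $\kappa=d$, the gap has order $1/d$. By (1), every reversible rule with a Gaussian random-walk candidate has gap $O(\log d/d^2)$.

### 4.2 The optimal gap with persistent directions

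Under (A2), a whole step can point along the stored momentum. This improves the dependence on $d$ and reduces the value of extra candidates.

**Theorem 3.** *If $d\ge16q$ and $1\le\kappa\le e^d$, then*
$$c\sqrt{\frac q{\kappa d}}\le\Gamma_{\rm pers}\le90\sqrt{\frac q{\kappa d}}.$$
*The upper bound holds for every $\kappa\ge1$.*

Appendix B.4 gives the proof. The optimal sampler is again a steered sampler, now with candidates centred at a linear extrapolation of the flow. Assumption (A3) then requires bounded acceleration. We obtain it by slowing the flow where $|\nabla U|$ is unusually large.

Compared with the best single-candidate sampler in the same class, $K$ candidates improve the minimax gap by a factor $\Theta(\log(2K))$ under (A1), and by $\Theta(\sqrt{\log(2K)})$ under (A2).

## 5 Related work

**Multiproposal and parallel sampling.** The closest work is Pozza and Zanella (2024). The model of an unrestricted selection rule is theirs, as is the use of a maximum over $K$ projections. Recent analyses treat the infinite-proposal limit (Glatt-Holtz et al., 2026) and preconditioned schemes (Carigi et al., 2026). Parallel evaluations can also be used outside the candidate-selection model (Pozza and Zanella, 2026). With unrestricted queries and fixed $\kappa$, the optimal number of rounds is logarithmic in $d$ (Dogariu, 2026), so our limits are specific to selection among random directions.

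**Lifted chains.** Persistent directions appear in the guided walk of Gustafson (1998). Chen et al. (1999) showed that lifting gives at most a square-root improvement, and Eberle and Lörler (2024) developed the theory for diffusions. Theorem 3 exhibits such a square root. Corollary 1 shows that fresh candidates miss it by a factor of order $\sqrt{d/q}$. Rates of order $\sqrt m$ for continuous-time kinetic dynamics are due to Cao et al. (2023) and Lu and Wang (2022). Those processes are not confined to candidate points.

**Proof techniques.** The test function $p\cdot\nabla\varphi$ comes from hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023), and Bernard et al. (2022) bound inverse generators directly. The first inequality in the proof of Lemma 5 is standard in that literature (Villani, 2009), and we combine it with an Agmon-type weight. Bounded-speed kinetic energies were used by Lu et al. (2017). The slowed flow in Appendix B.4 is an instance of the recipe of Ma et al. (2015). The repair move is related to adding vorticity to a reversible kernel (Bierkens, 2016).

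To our knowledge, the new ingredients are the kernel (3) and its gap criterion, the trace-adapted kinetic energy of Lemma 3, and the drift bound behind Theorem 1.

## 6 Conclusion

We determined the optimal gap of multiproposal samplers with uniformly distributed directions, without assuming reversibility. Memory yields a factor $\sqrt\kappa$ with fresh directions, and persistent directions also improve the dependence on dimension. In both classes the benefit of extra candidates remains at most logarithmic.

Three questions remain. The first is whether the rates can be attained by a rule that only evaluates the density at the candidates. The second is whether memory is necessary for Theorem 2. The third concerns the exponential ranges of $K$ and $\kappa$ that our matching bounds exclude.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Let $X\sim\pi$, let $Y_1,\dots,Y_M$ be the points drawn by $S$, and let $X'$ be the chosen point. With $y_0$ standing for $X$, the joint density of $(Z,X,Y_1,\dots,Y_M)$ is
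$$\pi(y_0)\prod_{i=0}^Mn_{\sigma/\sqrt2}(y_i-z).$$
Given $Z$ and the unordered set of $M+1$ points, $X$ is therefore distributed on that set proportionally to $\pi$. Hence $X$ and $X'$ are conditionally i.i.d. This proves reversibility and gives
$$\mathbb E(g(X')-g(X))^2\le2\,\mathbb E\operatorname{Var}(g(X)\mid Z)\le\sigma^2\,\mathbb E_\pi|\nabla g|^2.$$
The last step is the Brascamp–Lieb inequality, since the law of $X$ given $Z$ is $(2/\sigma^2)$-strongly log-concave.

Now fix $x$. Each $Y_i$ has law $\mathcal N(x,\sigma^2I)$, so $s(x,y)\le Mn_\sigma(y-x)$. Put
$$a=\frac1M\sum_i\nabla U(x)\cdot(Y_i-x),\qquad b=\frac1{2M}\sum_i(Y_i-x)^\top B(Y_i-x).$$
Since $\mathbb Eb=\ell/2$, we have $\mathbb P(b\le\ell)\ge1/2$. Reflecting all the points through $x$ preserves their joint law, fixes $b$ and negates $a$. Thus $\mathbb P(a\le0,\ b\le\ell)\ge1/4$. On this event, $\nabla^2U\preceq B$ and Jensen's inequality give
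$$\sum_i\pi(Y_i)\ge Me^{-a-b}\pi(x)\ge\pi(x),$$
so the chain moves with conditional probability at least $1/2$. ∎

### A.2 Proof of Proposition 1

*Selection.* Let $a\le\frac K2n_\sigma(\cdot-z)$ have mass $\alpha\in(0,\frac12]$. Set
$$\zeta=1-(1-\alpha)^{1/K}\le-\frac{\log(1-\alpha)}K\le\frac{2\alpha}K .$$
Mark each candidate $Y_i$ independently with probability $\zeta a(Y_i)/(\alpha n_\sigma(Y_i-z))\le1$, and take the first marked one. Each candidate is marked with probability $\zeta$, and a marked candidate has density $a/\alpha$. Some candidate is marked with probability $\alpha$, so the move has density $a$.

*Bounds on $r_\tau$.* By (A3), $|w|\le\sigma\sqrt\ell$. The excluded half-space has $\mathcal N(x,\sigma^2I)$-probability at most $e^{-8\ell}$. Its mass under $s(x,\cdot)$ is thus at most $M^{-7}\le1/16$. By Lemma 1 the normalizing constant of $r_\tau$ is at least $1/16$, so
$$r_\tau(u,y)\le16\,s(x,y).\tag{7}$$
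On the retained half-space,
$$\frac{n_\sigma(y-x)}{n_\sigma(y-x+w)}=\exp\Big(\frac{(y-x)\cdot w}{\sigma^2}+\frac{|w|^2}{2\sigma^2}\Big)\le M^{9/2}.$$
Applying this at the state $\Phi_\tau u$ gives
$$\eta\,r_\tau(\Phi_\tau u,y)\le16\eta M^6\,n_\sigma(y-c_\tau(u))\le\tfrac K2\,n_\sigma(y-c_\tau(u)).$$
By (7), the repair density lies between $\eta s(x,\cdot)$ and $17\eta Mn_\sigma(\cdot-x)\le\frac K2n_\sigma(\cdot-x)$. Both densities have mass at most $17\eta<1/2$, so both selections are possible.

*Invariance.* Summing the three moves gives
$$\tfrac3\eta(P-I)=\mathbb E_\tau[T_\tau R_\tau-I]+\big(17(S-I)-\mathbb E_\tau[R_\tau-I]\big)+\lambda(\Pi-I),$$
which is (3). Each of $T_\tau$, $S$ and $\Pi$ preserves $\mu$. Hence $\int\mathcal Gf\,d\mu=0$ for every bounded $f$. ∎

### A.3 Proof of Proposition 2

Take $f\in L_0^2(\mu)$ with $\|f\|=1$, and set $\varepsilon^2=2\|\mathcal Gf\|$.

*Step 1: $f$ changes little under each move.* By stationarity,
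$$\frac3\eta\iint\mu(du)P(u,du')(f(u')-f(u))^2=-2\langle f,\mathcal Gf\rangle\le\varepsilon^2.$$
The left side is a sum of three nonnegative contributions. The transport contribution is at least $\mathbb E_\tau\|T_\tau R_\tau f-f\|^2$, by Jensen's inequality. The repair contribution is at least $\mathcal E(f)$, by (7). The refresh contribution equals $2\lambda\|f-\Pi f\|^2$. Therefore
$$\mathbb E_\tau\|T_\tau R_\tau f-f\|\le\varepsilon,\qquad\mathcal E(f)\le\varepsilon^2,\qquad\|f-\Pi f\|\le\varepsilon/\sqrt\lambda.\tag{8}$$
Jensen's inequality and (7) give $\|R_\tau f-f\|^2\le16\,\mathcal E(f)$. Since $T_\tau$ is an isometry, it follows that
$$\|R_\tau f-f\|\le4\varepsilon,\qquad\frac1\delta\int_0^\delta\|T_tf-f\|\,dt\le5\varepsilon.\tag{9}$$

*Step 2: test $\mathcal Gf$ against $g$.* Let $h,g$ satisfy (4). The adjoint of $T_t$ is $T_{-t}$, and $T_{-\tau}g-g=-\int_0^\tau T_{-t}\dot g\,dt$. Hence
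$$\langle(T_\tau-I)R_\tau f,g\rangle=-\int_0^\tau\langle T_tR_\tau f,\dot g\rangle\,dt.$$
Use $\|T_tR_\tau f-f\|\le\|R_\tau f-f\|+\|T_tf-f\|$, together with (9) and $\mathbb E\tau=\delta/2$. This gives
$$\Big|\mathbb E_\tau\langle(T_\tau-I)R_\tau f,g\rangle+\frac\delta2\langle f,\dot g\rangle\Big|\le7\delta\varepsilon\|\dot g\|.$$
For the other two terms of (3), reversibility of $S$, Cauchy–Schwarz and (8) give
$$17|\langle(S-I)f,g\rangle|\le\tfrac{17}2\,\varepsilon\sqrt{\mathcal E(g)},\qquad\lambda|\langle(\Pi-I)f,g\rangle|\le\sqrt\lambda\,\varepsilon\|g\|.$$
Combine these three bounds, multiply by $2/\delta$, and apply (4) and $\lambda\le1$:
$$|\langle f,\dot g\rangle|\le\frac{2\beta}\lambda\|\mathcal Gf\|+(14+17+2)\frac{\beta\varepsilon}{\sqrt\lambda}.$$

*Step 3: conclude.* We have $\langle\Pi f,h\rangle=\langle f,\dot g\rangle-\langle f-\Pi f,\dot g\rangle$, and the last term is at most $\beta\varepsilon/\sqrt\lambda$ in absolute value. Taking the supremum over $h$ bounds $\|\Pi f\|$. Put $a=\|\mathcal Gf\|/\lambda$, so that $\varepsilon/\sqrt\lambda=\sqrt{2a}$. Then
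$$1\le\|\Pi f\|+\|f-\Pi f\|\le2\beta a+35\beta\sqrt{2a}.$$
If $a\le1$, the right side is at most $52\beta\sqrt a$. So $a\ge(52\beta)^{-2}$ in every case, and
$$\operatorname{Gap}(P)\ge\frac{\eta\lambda}{3(52\beta)^2}\ge10^{-8}\frac\lambda{\beta^2}.\qquad∎$$

## Appendix B: Proofs for Section 4

### B.1 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $\xi\sim\mathcal N(0,I)$, $r=\operatorname{tr}A/\|A\|$ and $Z=\xi^\top A\xi/\operatorname{tr}A$. For an eigenvalue $a_i$ of $A$ and $t\ge0$, concavity gives
$$\log(1+2ta_i/\operatorname{tr}A)\ge\frac{a_i}{\|A\|}\log(1+2t/r).$$
Thus $\mathbb Ee^{-tZ}\le(1+2t/r)^{-r/2}$. Integrating against $t^{j-1}/(j-1)!$ yields, for integers $1\le j\le r/4$,
$$\mathbb EZ^{-j}\le\prod_{i=1}^j\frac r{r-2i}\le2^j.\tag{10}$$
The direction $\xi/|\xi|$ is uniform and independent of $|\xi|$, and $\mathbb E|\xi|^{-2j}\ge d^{-j}$. This proves the second claim.

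For the first, note that $\mathbb E(v\cdot\xi)^{4q}=(4q-1)!!\le(2q)^{2q}$. Cauchy–Schwarz and (10) with $j=2q$ give
$$\mathbb E\Big(\frac{(v\cdot\xi)^2}{\xi^\top A\xi}\Big)^q\le\Big(\frac{4q}{\operatorname{tr}A}\Big)^q.$$
The ratio depends only on the direction of $\xi$. The expected maximum of $K$ copies is therefore at most $4qK^{1/q}/\operatorname{tr}A$, and $K^{1/q}\le e$. ∎

The next lemma serves both classes of samplers. Let $X,X'$ be consecutive positions at stationarity, and let $\Delta=X'-X$.

**Lemma 4.** *Assume the conditions on $\pi$ in Theorem 1. Let $\mathcal F$ be a $\sigma$-field such that $X$ is $\mathcal F$-measurable and each $\omega_i$ is uniform given $\mathcal F$. Then $b=\mathbb E[\Delta\mid\mathcal F]$ satisfies*
$$\|b\|\le\frac{8eq\sqrt{\mathcal I}}{\operatorname{tr}A},\qquad\mathbb E[\Delta^\top A\Delta]\le\frac{16eq\,\mathcal I}{\operatorname{tr}A}.$$

*Proof.* Both $X$ and $X'$ have law $\pi$, under which $U$ and $|x|^2$ are integrable. Take expectations in
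$$U(X')\ge U(X)+\nabla U(X)\cdot\Delta+\tfrac12\Delta^\top A\Delta$$
to obtain
$$\mathbb E[\Delta^\top A\Delta]\le-2\,\mathbb E[\nabla U(X)\cdot b]\le2\sqrt{\mathcal I}\,\|b\|.\tag{11}$$
Choose an $\mathcal F$-measurable unit vector $v$ with $v\cdot b=|b|$. Since $\Delta$ is a multiple of some $\omega_i$,
$$(v\cdot\Delta)^2\le\Delta^\top A\Delta\cdot\max_i\frac{(v\cdot\omega_i)^2}{\omega_i^\top A\omega_i}.$$
Take square roots, then apply conditional Cauchy–Schwarz and Lemma 2:
$$|b|^2\le\frac{4eq}{\operatorname{tr}A}\,\mathbb E[\Delta^\top A\Delta\mid\mathcal F].$$
Taking expectations and using (11) gives the first bound. Substituting it into (11) gives the second. ∎

*Proof of Theorem 1.* Let $\mathcal F$ be generated by the current state. The centred coordinates $f_j=x_j-\mathbb E_\pi x_j$ satisfy $(P-I)f_j=b_j$. Hence
$$\operatorname{Gap}(P)^2\operatorname{tr}\Sigma\le\sum_j\|(I-P)f_j\|^2=\|b\|^2,$$
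and Lemma 4 applies. ∎

### B.2 Proof of Lemma 3

For $t\ge0$ set $N_t=D^{-1}+(t/\operatorname{tr}D)I$, so that $N_t^{-1}\preceq D$. Define
$$e^{-k(p)}=\int_0^\infty\exp\Big(-\frac12p^\top N_t^{-1}p-t\Big)\,dt .$$
This function is smooth and even, and it is radial when $D=I$. Regard the integrand as an unnormalized joint density of $(p,t)$.

*Covariance.* Given $t$, the law of $p$ is $\mathcal N(0,N_t)$. The marginal density of $t$ is $w(t)\propto\det(N_t)^{1/2}e^{-t}$, and
$$(\log w)'=\frac{\operatorname{tr}N_t^{-1}}{2\operatorname{tr}D}-1\le-\frac12.$$
So all moments are finite, and $1=-\int tw'(t)\,dt\ge\frac12\mathbb Et$. Consequently
$$\operatorname{Cov}(\nu)\preceq D^{-1}+\frac{2}{\operatorname{tr}D}I\preceq3D^{-1}.$$

*Derivatives.* Differentiation gives
$$\nabla k=\mathbb E[N_t^{-1}p\mid p],\qquad\nabla^2k=\mathbb E[N_t^{-1}\mid p]-\operatorname{Cov}(N_t^{-1}p\mid p)\preceq D.$$
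The map $(p,t)\mapsto p^\top N_t^{-1}p$ is jointly convex, so $k$ is convex by Prékopa's theorem.

The $t$-derivative of the integrand equals the integrand times $|N_t^{-1}p|^2/(2\operatorname{tr}D)-1$. Its integral over $[0,\infty)$ is $-e^{-p^\top Dp/2}<0$. Hence $\mathbb E[|N_t^{-1}p|^2\mid p]\le2\operatorname{tr}D$, and Jensen's inequality bounds $|\nabla k|^2$.

*The function $\rho_W$.* For smooth $f$ with $f$ and $\nabla f$ of polynomial growth, integration by parts gives $\mathbb E_\nu[\rho_Wf]=\mathbb E_\nu[Wp\cdot\nabla f]$. The choice $f=1$ shows that $\mathbb E_\nu\rho_W=0$. The choice $f=\rho_W$ gives
$$\mathbb E_\nu\rho_W^2=\mathbb E_\nu[(Wp)^\top\nabla^2k\,(Wp)]+\mathbb E_\nu[\nabla k\cdot W^2p].$$
Put $\widetilde W=D^{1/2}WD^{-1/2}$. The first term is at most $3\|\widetilde W\|_F^2$. The second equals $\operatorname{tr}(W^2)=\operatorname{tr}(\widetilde W^2)\le\|\widetilde W\|_F^2$. ∎

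### B.3 Proof of Theorem 2

For $D\succ0$, let $\mathcal L_D\varphi=\operatorname{tr}(D\nabla^2\varphi)-\nabla U\cdot D\nabla\varphi$. We use two standard facts for smooth convex $U$ (see Cordero-Erausquin et al., 2004; a linear change of variables reduces them to $D=I$).

- The set $\{\mathcal L_D\varphi:\varphi\in C_c^\infty\}$ is dense in $L_0^2(\pi)$.
- For $\varphi\in C_c^\infty$, Bochner's identity gives
$$\mathbb E_\pi\|D^{1/2}\nabla^2\varphi\,D^{1/2}\|_F^2\le\|\mathcal L_D\varphi\|^2.\tag{12}$$

In addition, if (5) holds with $C=aD$ for a scalar $a$, then
$$\mathbb E_\pi[\nabla\varphi^\top D\nabla\varphi]\le a\|\mathcal L_D\varphi\|^2.\tag{13}$$
Indeed, the left side equals $-\langle\varphi-\mathbb E_\pi\varphi,\mathcal L_D\varphi\rangle$, and we apply Cauchy–Schwarz followed by (5).

*The flow.* Integration by parts gives $d=\mathbb E[(X-\mathbb EX)\cdot\nabla U(X)]$ and $\mathcal I=\mathbb E_\pi\operatorname{tr}\nabla^2U\le\operatorname{tr}B$. Also $\Sigma\preceq C$ by (5). Hence $d^2\le\operatorname{tr}B\operatorname{tr}C$.

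Set $D=C+(\operatorname{tr}C/d)I$. Then (5) holds with $D$ in place of $C$, and
$$\operatorname{tr}D=2\operatorname{tr}C,\qquad\|D^{-1}\|\le\frac{2d}{\operatorname{tr}D},\qquad d\le\sqrt{\operatorname{tr}B\operatorname{tr}D}.\tag{14}$$
Take $k$ and $\nu$ from Lemma 3, and use the Hamiltonian flow $\dot x=\nabla k(p)$, $\dot p=-\nabla U(x)$. Its vector field is smooth and Lipschitz, and it preserves $\mu$. Choose
$$c_\tau(u)=x,\qquad\delta=\frac{\sigma\sqrt\ell}{\sqrt{2\operatorname{tr}D}}=\frac{\ell}{\sqrt{2\operatorname{tr}B\operatorname{tr}D}},\qquad\lambda=\min\{1,\delta\}.$$
The bound on $|\nabla k|$ gives (A3). All candidates are i.i.d. $\mathcal N(x,\sigma^2I)$.

*The test function.* Let $h=\mathcal L_D\varphi$ with $\varphi\in C_c^\infty$ and $\|h\|=1$. Put $g(x,p)=p\cdot D\nabla\varphi(x)$. Then
$$\dot g=h+\rho_W,\qquad W=\nabla^2\varphi\,D .$$
Lemma 3 and (12) give $\Pi\dot g=h$ and $\|\dot g\|^2\le5$. Lemma 3 and (13) give $\|g\|^2\le3$. Finally, Lemma 1, (12) and (14) give
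$$\mathcal E(g)\le\sigma^2\,\mathbb E_\mu|\nabla^2\varphi\,Dp|^2\le3\sigma^2\|D^{-1}\|\le\frac{6\ell d}{\operatorname{tr}B\operatorname{tr}D}\le6\sqrt2\,\delta\le9\delta .$$
Thus (4) holds with $\beta=3$. Proposition 2 completes the proof, because $\delta\ge\log(2K)/(12\sqrt{\operatorname{tr}B\operatorname{tr}C})$. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Upper bound

Use the target $\pi_*$ from Corollary 1, and set
$$Q=\Delta^\top A\Delta,\qquad V=\max_i\frac{\operatorname{tr}A}{d\,\omega_i^\top A\omega_i}.$$
By (6), $|\Delta|^2\le(d/\operatorname{tr}A)\,QV\le2QV/L$. Lemma 4 with $\mathcal F=\sigma(X)$ gives $\mathbb EQ\le16eq$. Moreover $Q\le2X^\top AX+2X'^\top AX'$, and both quadratic forms are $\chi^2_d$. Hence $(\mathbb EQ^2)^{1/2}\le8d$.

Let $j=\lfloor d/8\rfloor$, so that $j\ge2q$ and $j\ge d/16$. Lemma 2 gives $\mathbb EV^j\le K2^j\le e^{j/2}2^j$. Therefore
$$\mathbb E[V^2\mathbf 1\{V>2e\}]\le(2e)^{2-j}\,\mathbb EV^j\le4e^2e^{-d/32}.$$
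Splitting at $V=2e$ and using Cauchy–Schwarz,
$$\mathbb E[QV]\le32e^2q+16e\,d\,e^{-d/64}\le32e^2q+1024\le1300q.$$
Testing with the centred coordinates and using Jensen's inequality gives
$$\operatorname{Gap}(P)^2\operatorname{tr}\Sigma\le\mathbb E|\Delta|^2\le2600q/L .$$
Since $\operatorname{tr}\Sigma\ge d/(3m)$, we obtain $\operatorname{Gap}(P)^2\le7800q/(\kappa d)$. ∎

#### B.4.2 A tail estimate

Let $\pi\in\mathcal P(d,\kappa)$ with $\kappa\le e^d$. Put $F=8\sqrt{Ld}$ and $\Omega=\{|\nabla U|\ge F\}$. For $\varphi\in C_c^\infty$ with $\|\mathcal L_I\varphi\|=1$, inequalities (12) and (13) read
$$\mathbb E_\pi\|\nabla^2\varphi\|_F^2\le1,\qquad\mathbb E_\pi|\nabla\varphi|^2\le1/m.\tag{15}$$

**Lemma 5.** *Every such $\varphi$ satisfies $\int_\Omega|\nabla U|^2|\nabla\varphi|^2\,d\pi\le10$.*

*Proof.* For Lipschitz $f$ with compact support, integration by parts gives
$$\int|\nabla U|^2f^2\,d\pi=\int\big(f^2\operatorname{tr}\nabla^2U+2f\,\nabla f\cdot\nabla U\big)\,d\pi.$$
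Since $2f\nabla f\cdot\nabla U\le\frac12f^2|\nabla U|^2+2|\nabla f|^2$ and $2Ld=F^2/32$,
$$\int|\nabla U|^2f^2\,d\pi\le\frac{F^2}{32}\int f^2\,d\pi+4\int|\nabla f|^2\,d\pi.$$
Take $f=\chi w$, where $w\in C_c^\infty$ and
$$\chi=\exp\Big(-\frac{F\,(F-|\nabla U|)_+}{16L}\Big).$$
Because $|\nabla U|$ is $L$-Lipschitz, $|\nabla\chi|\le F\chi/16$. Thus $4|\nabla f|^2\le8|\nabla w|^2+F^2f^2/32$, and
$$\int\Big(|\nabla U|^2-\frac{F^2}{16}\Big)\chi^2w^2\,d\pi\le8\int|\nabla w|^2\,d\pi .$$
On $\Omega$ we have $\chi=1$. The integrand on the left is negative only where $|\nabla U|<F/4$, and there $\chi^2\le e^{-6d}$. Hence
$$\frac{15}{16}\int_\Omega|\nabla U|^2w^2\,d\pi\le8\int|\nabla w|^2\,d\pi+4Ld\,e^{-6d}\int w^2\,d\pi .$$
Sum over $w=\partial_1\varphi,\dots,\partial_d\varphi$. By (15), the right side becomes at most $8+4\kappa de^{-6d}\le9$. ∎

#### B.4.3 Lower bound

*The flow.* Take $B=LI$ in (2) and $D=I$ in Lemma 3. Fix a smooth $1$-Lipschitz function $\psi$ on $[0,\infty)$ with
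$$\max\{1,a/2\}\le\psi(a)\le\max\{1,a\}.$$
Set $\theta(x)=1/\psi(|\nabla U(x)|/F)$. This function is smooth, and
$$0<\theta\le1,\qquad\theta|\nabla U|\le2F,\qquad|\nabla\log\theta|\le\frac LF\mathbf 1_\Omega,\qquad\frac1\theta-1\le\frac{|\nabla U|}F\mathbf 1_\Omega.\tag{16}$$
Consider
$$\dot x=\theta\,\nabla k(p),\qquad\dot p=\nabla\theta-\theta\,\nabla U.$$
The vector field is smooth and bounded, so its flow is global. The flow preserves $\mu$, because the divergence of the field multiplied by the density $\pi\nu$ is
$$\nu\,\nabla(\pi\theta)\cdot\nabla k-\nu\,\nabla k\cdot\nabla(\pi\theta)=0.$$
By Lemma 3 and (16),
$$|\ddot x|\le|\nabla\theta|\,|\nabla k|^2+|\dot p|\le\frac{3dL}F+2F\le18\sqrt{Ld}.$$
Choose
$$c_\tau(u)=x+\tau\theta(x)\nabla k(p),\qquad\delta=\sigma/3,\qquad\lambda=\min\{1,\delta\sqrt m\}.$$
Taylor's formula gives $|x_\tau(u)-c_\tau(u)|\le9\delta^2\sqrt{Ld}=\sigma\sqrt\ell$, so (A3) holds.

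Each candidate increment is either $\sigma\xi$ or $\tau\theta(x)\nabla k(p)+\sigma\xi$, with $\xi$ an independent standard Gaussian. Under $\mu$, the momentum is independent of $x$, and $k$ is radial. Both increments are therefore rotationally invariant given $x$, so (A2) holds.

*The test function.* Let $h=\mathcal L_I\varphi$ with $\varphi\in C_c^\infty$ and $\|h\|=1$. Put $g=\theta^{-1}\,p\cdot\nabla\varphi$. Direct differentiation gives
$$\dot g=h+\rho_W,\qquad W=\nabla^2\varphi-(\nabla\log\theta)(\nabla\varphi)^\top .$$
By (15), (16) and Lemma 5,
$$\big(\mathbb E_\pi\|W\|_F^2\big)^{1/2}\le1+\frac{\sqrt{10}\,L}{F^2}\le1.05 .$$
Lemma 3 then gives $\Pi\dot g=h$ and $\|\dot g\|\le3$.

Write $g=g_0+g_1$ with $g_0=p\cdot\nabla\varphi$. Lemma 1, Lemma 3 and (15) give $\|g_0\|^2\le3/m$ and $\mathcal E(g_0)\le3\sigma^2$. By (16) and Lemma 5,
$$\|g_1\|^2\le\frac{30}{F^2}\le\frac1{2Ld}\le\min\Big\{\sigma^2,\frac1m\Big\},$$
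where we used $\ell\ge\log2$. Since $\sqrt{\mathcal E}$ is a seminorm and $\mathcal E(g_1)\le4\|g_1\|^2$,
$$\|g\|\le3/\sqrt m,\qquad\sqrt{\mathcal E(g)}\le4\sigma=12\delta .$$
Thus (4) holds with $\beta=12$. Proposition 2 gives
$$\operatorname{Gap}(P)\ge c\min\Big\{1,\ \frac13\sqrt{\frac\ell{\kappa d}}\Big\}.$$
Since $\ell\ge\frac16\log(2K)$ and $q\le d$, this is at least a universal multiple of $\sqrt{q/(\kappa d)}$. ∎
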